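\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,algorithm,algorithmic}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Competitive Ratios for Risk Averse Prediction with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how closely a learner can follow the best of $N$ experts when losses are adversarial and a loss sequence is judged by a law-invariant coherent risk measure. Vanishing regret is in general impossible, so we ask for the best competitive ratio. For mixtures of $m$ average values-at-risk, we prove that the optimal worst-case ratio is $\Theta(\min\{\log N,\sqrt m\})$. Over all law-invariant coherent risk measures, and indeed all symmetric norms, the optimal ratio for $T$ rounds is $\sqrt{\log T}$ up to a factor $O(\sqrt{\log\log T})$ in either direction. The best general ratio we know of from earlier work is $O(\log^2T)$. For the proportional hazards measure with exponent $\theta$, the optimal ratio has order $\min\{\log N,\sqrt{\log T}\}^{1-\theta}$, so even this classical criterion admits no constant ratio. Our learners split the risk into thresholds, which are paid for once, and overshoots, which are linear in the randomized choice of an expert.
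\end{abstract}

\section{Introduction}
Prediction with expert advice is a repeated game in which a learner follows one of $N$ experts in each of $T$ rounds and is compared with the best expert in hindsight. If a loss sequence is judged by its mean, the learner can match that expert up to a vanishing error, whatever the losses are \cite{FS97}. A risk averse user also cares about how the loss is spread over the rounds. Such a user may judge the sequence by the average of its worst five percent, or by a mixture of several tail averages. Every law-invariant coherent risk measure is a supremum of such mixtures \cite{Kusuoka}. For independent and identically distributed losses, many risk criteria can be learned with vanishing regret \cite{SLM12,CMZ18}. For adversarial losses, \cite{EKW06} proves that this is impossible for the Sharpe ratio and for a mean-variance criterion.

This paper addresses the quantitative question that remains: within what factor of the best expert's risk can a learner stay? Much of the literature changes the benchmark instead. \cite{EKW06} turns to bicriteria and localized guarantees, \cite{MTY09} convexifies the benchmark in a related constrained problem, and \cite{CSDL26} keeps a single empirical tail average below a prescribed target. Competitive ratios have been studied for learning with vector costs. \cite{KS20} obtains the tight ratio $\Theta(\min\{p,\log d\})$ for the $\ell_p$ norm of a $d$-dimensional cumulative cost, and \cite{KMS23} obtains the ratio $O(\log^2d)$ for symmetric norms in load balancing and bandit problems; see also \cite{KMS24}.

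Our problem is the special case of vector costs that has one coordinate for each round, so the general ratio becomes $O(\log^2T)$. The lower bounds for $\ell_p$ norms do not carry over, because the $\ell_p$ norm of a loss sequence is a monotone function of an additive loss. These results therefore do not decide whether a constant ratio is always possible.

We show that it is not, and we identify the rate of growth. Theorem \ref{thm:upper} gives the ratio $O(\sqrt m)$ for mixtures of $m$ tail averages and $O(\sqrt{m\log(m+1)})$ for suprema of such mixtures. One can always take $m\le1+\log_2T$. Theorem \ref{thm:lower} gives a lower bound that matches the first rate up to a constant. Section \ref{sec:examples} derives the rates announced in the abstract and extends the upper bounds to bandit feedback.

Several of our tools have a long history. The threshold formula for a tail average is due to \cite{RU00}, and vectors of thresholds are used for offline norm minimization in \cite{CS19}. The linearity of expected overshoots in a randomized action is exploited for Kusuoka-type risks in \cite{CJM23}. We also use the lazy sampling of \cite{GVW10} and a quadratic potential as in \cite{KS20}. The sharp rate $\sqrt m$ comes from completing one random set by small fragments. This idea is familiar from work on sunflowers \cite{ALWZ21}, and here we obtain it from the inequality of \cite{BK85}.

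\section{Preliminaries}
This section fixes the game and the performance criterion.

\subsection{Prediction with expert advice}
Let $N\ge2$ and $n:=\log_2N$. An adversary fixes losses $\ell_t(i)\in[0,1]$ for $t\in[T]$ and $i\in[N]$ before the game starts. In round $t$ the learner picks an expert $I_t$, possibly at random, suffers $L_t:=\ell_t(I_t)$, and then observes $\ell_t(\cdot)$. We write $L=(L_t)_{t\le T}$ and $\ell(i)=(\ell_t(i))_{t\le T}$. The learner knows $N$, $T$ and the risk measure. Inequalities and maxima of vectors are coordinatewise.

By \emph{Hedge with range $\eps$} we mean the rule \cite{FS97} that, for costs $c_t\in[0,\eps]^N$, uses the distribution $p_t(i)\propto\exp(-\sum_{r<t}c_r(i)/\eps)$. Since $e^{-u}\le1-u/2$ on $[0,1]$, comparing the total weight with the weight of expert $i$ gives
\begin{equation}\label{eq:hedge}
\sum_t\sum_{i'}p_t(i')c_t(i')\le2\Big(\sum_tc_t(i)+\eps\ln N\Big),\qquad i\in[N].
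\end{equation}

\subsection{Risk of a loss sequence}
For $x\in\R_+^T$, let $S_x(u):=\frac1T\#\{t:x_t>u\}$ and $g_x(q):=\frac1T\sum_t(x_t-q)_+=\int_q^\infty S_x(u)\,du$. For $\xi>0$, put
\begin{equation}\label{eq:avar}
A_\xi(x):=\min_{q\ge0}\Big\{q+\frac{g_x(q)}{\xi}\Big\}=\int_0^\infty\min\Big\{\frac{S_x(u)}\xi,1\Big\}\,du.
\end{equation}
The two expressions agree because $S_x$ is non-increasing. For $\xi\le1$, this is the average value-at-risk (AV@R) at level $\xi$, that is, the mean of the worst $\xi$-fraction of the losses. We consider
\begin{equation}\label{eq:rho}
\rho(x):=\sup_{\mu\in\cM}\int A_\xi(x)\,\mu(d\xi),
\end{equation}
where $\cM$ is a nonempty set of nonzero measures on $(0,1]$ of mass at most one. By \eqref{eq:avar}, $\rho$ is monotone and subadditive.

Sets of probability measures give exactly the law-invariant coherent risk measures, evaluated at the empirical distribution \cite{Kusuoka}. Allowing smaller mass covers every symmetric norm with $\|(1,\dots,1)\|=1$. Indeed, by duality and rearrangement, such a norm is a supremum of nonnegative combinations of sums of largest entries.

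We call $\rho$ \emph{spectral} if $\cM$ consists of one probability measure $\mu$. In this case
\begin{equation}\label{eq:spectral}
\rho(x)=\int_0^\infty\phi(S_x(u))\,du,\qquad\phi(p):=\int\min\{p/\xi,1\}\,\mu(d\xi).
\end{equation}
The \emph{distortion} $\phi$ is concave and non-decreasing, with $\phi(0)=0$. For $s\ge1$, we let $\rho_s$ be \eqref{eq:rho} with $A_{s\xi}$ in place of $A_\xi$. Then $\rho_s\le\rho_1=\rho$. In the spectral case, $\rho_s$ is given by \eqref{eq:spectral} with $\phi(\cdot/s)$ in place of $\phi$.

Let $\OPT:=\min_i\rho(\ell(i))$, and let $\eps:=\rho(1,0,\dots,0)$ be the risk of a single unit loss. If all levels are at least $b$, then $\eps\le1/(bT)$. The \emph{optimal competitive ratio} $\CR(\rho,N,T)$ is the infimum of all $c\ge1$ for which some learner guarantees
\begin{equation}\label{eq:CR}
\E\rho(L)\le c\,(\OPT+\eps n^2)\qquad\text{for all loss sequences}.
\end{equation}
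An additive term is necessary, since a single round can force $\E\rho(L)\ge\eps/2$ while $\OPT=0$. Its exact form matters little: in Theorem \ref{thm:lower} the additive term does not even decrease with $T$.

\section{Threshold method for risk averse prediction}
We first reduce the risk to two finite-dimensional costs. We then state the upper and lower bounds, and close the section with the learners.

\subsection{Thresholds and overshoots}
Round each level $\xi$ to the smallest $\bar\xi\in\{1,\frac12,\frac14,\dots\}$ with $\bar\xi\ge\max\{\xi,1/T\}$. Since $S_x$ takes no value in $(0,1/T)$, \eqref{eq:avar} gives
\begin{equation}\label{eq:round}
A_{\bar\xi}\le A_\xi\le2A_{\bar\xi}.
\end{equation}
Let $\xi_1,\dots,\xi_m$ be the rounded levels that receive mass from some $\mu\in\cM$, and let $\mu_j$ be the mass that $\mu$ sends to $\xi_j$. We call $m$ the \emph{number of scales}. It is at most the number of distinct levels used by $\cM$, and it is always at most $1+\log_2T$. The formula
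\[
\Phi(v):=\sup_{\mu\in\cM}\sum_{j=1}^m\mu_j|v_j|
\]
defines a monotone norm on $\R^m$. If $\rho$ is spectral, then $\Phi$ is additive on $\R_+^m$.

For a loss $y\in[0,1]$ and a vector of \emph{thresholds} $Q\in\R_+^m$, we define the \emph{overshoot}
\[
z(y,Q):=\Big(\frac{(y-Q_j)_+}{T\xi_j}\Big)_{j\in[m]}.
\]
It satisfies $0\le z(y,Q)\le\zeta:=(1/(T\xi_j))_j$. Since $\zeta_j=A_{\xi_j}(1,0,\dots,0)$, we have $\Phi(\zeta)\le\eps$.

\begin{lemma}\label{lem:cert}
Let $x\in[0,1]^T$.
\begin{itemize}
\item[(i)] If $x$ vanishes outside a nonempty set $\mathcal T$ of rounds, then for any thresholds $(Q_t)_{t\in\mathcal T}$,
\[
\rho(x)\le2\Phi\Big(\max_{t\in\mathcal T}Q_t\Big)+2\Phi\Big(\sum_{t\in\mathcal T}z(x_t,Q_t)\Big).
\]
\item[(ii)] For $s\ge1$, the vector $v:=(A_{s\xi_j}(x))_j$ satisfies $\Phi(v)\le\rho_s(x)$, and $\sum_{t\le T}z(x_t,Q)\le sv$ for all $Q\ge v$.
\end{itemize}
\end{lemma}
\begin{proof}
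For (i), take $q=\max_tQ_{t,j}$ in \eqref{eq:avar} at level $\xi_j$, and apply \eqref{eq:round}. In (ii), the first claim follows from $\bar\xi\ge\xi$. For the second, let $q$ attain the minimum that defines $v_j$. Then $q\le v_j\le Q_j$, so $g_x(Q_j)\le g_x(q)\le s\xi_jv_j$.
\end{proof}

Thresholds are thus paid for once, through their maximum. Overshoots add up over time, and their expectation is linear in the distribution of $I_t$. The difficulty is that the thresholds suited to the best expert are known only in hindsight, while every threshold tried along the way stays in the maximum.

\subsection{Theoretical guarantees}
The two theorems below are proved in Appendices \ref{app:upper} and \ref{app:lower}, respectively.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for all $N\ge2$, all $T$, and every $\rho$ of the form \eqref{eq:rho} with $m$ scales.
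\begin{itemize}
\item[(i)] With $\Lambda:=\min\{n,\sqrt{m\log_2(m+1)}\}$, some learner guarantees, for all loss sequences,
\[
\E\rho(L)\le C\Lambda\,(\OPT+\eps n).
\]
\item[(ii)] If $\rho$ is spectral, then with $\Lambda:=\min\{n,\sqrt m\}$, some learner guarantees, for all loss sequences,
\[
\E\rho(L)\le C\Lambda\,\Big(\min_i\rho_\Lambda(\ell(i))+\eps n\Big)\le C\Lambda\,(\OPT+\eps n).
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $k\ge2$ be an integer, $M:=64k^2$ and $N\ge2^k$. Let $\rho$ be spectral with distortion $\phi$. Suppose that $p_1>\dots>p_M>0$ and $\Gamma\ge1$ satisfy
\begin{equation}\label{eq:cond}
k\sum_jp_j\le1,\qquad\phi(p_{j+1})\le\tfrac12\phi(p_j)\quad(j<M),\qquad\phi(kp_j)\le\Gamma\phi(p_j)\quad(j\le M).
\end{equation}
If $Tp_M\ge2^{20}k$, then for every learner there is a loss sequence on which
\[
\E\rho(L)\ge\frac{k}{64\Gamma}\big(\OPT+k\phi(p_M)\big).
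\]
\end{theorem}

By convexity, $\rho(\E L)\le\E\rho(L)$. Theorem \ref{thm:upper} therefore also applies to a deterministic learner that suffers a weighted average of the experts' losses, as in \cite{EKW06}. Theorem \ref{thm:lower} concerns learners that follow one expert per round.

\subsection{Implementation}\label{sec:impl}
Each learner runs a procedure with budget $\beta=\eps n$. Whenever the procedure quits, the learner doubles $\beta$ and starts it afresh on the remaining rounds. Within a run we number the rounds $1,2,\dots$, while $T$ remains the full horizon. Quitting times depend only on the losses. We describe here the procedures for $\Lambda<n$. Those for $\Lambda=n$ are simpler and appear in Appendix \ref{app:upper}.

\emph{General risk measures.} Let $\lambda:=\sqrt{m\log_2(m+1)}$. Lemma \ref{lem:geom} supplies a vector $a\ge0$ and a set $\Pi\subset\R_+^m$ of at most $2^\lambda$ \emph{patterns}, all in the unit ball of $\Phi$. Every nonnegative vector of that ball lies below $\lambda a+\pi$ for some $\pi\in\Pi$. The lemma also supplies a diagonal inner product whose norm satisfies $|v|\le\Phi(v)\le\sqrt m\,|v|$. Algorithm \ref{algo} runs one copy of Hedge per pattern and changes pattern rarely. Once these objects are computed, a round takes $O(Nm2^\lambda)=N\,T^{o(1)}$ operations.

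\begin{algorithm}
\caption{Procedure with budget $\beta$ for a general risk measure}\label{algo}
\begin{algorithmic}[1]
\STATE Set $K:=100$ and $U_1:=0$. For $\pi\in\Pi$, set $Q^\pi:=\beta(\lambda a+\pi)$, $U_1^\pi:=0$ and $w_1(\pi):=1/|\Pi|$, and start a copy $p^\pi$ of Hedge with range $\eps$.
\FOR{$t=1,2,\dots$}
\STATE Set $\bar w_t:=\sum_\pi w_t(\pi)$. Quit if $\bar w_t<e^{-5\lambda}$. Otherwise set $P_t:=w_t/\bar w_t$ and discard patterns of weight zero.
\STATE If $t>1$, keep $\pi_t:=\pi_{t-1}$ with probability $w_t(\pi_{t-1})/w_{t-1}(\pi_{t-1})$. In all other cases, draw $\pi_t\sim P_t$.
\STATE Play $I_t\sim p_t^{\pi_t}$ and observe $\ell_t$.
\STATE Set $y_t^\pi:=\sum_ip_t^\pi(i)\,z(\ell_t(i),Q^\pi)$ and $y_t:=\sum_\pi P_t(\pi)y_t^\pi$.
\STATE Give copy $\pi$ the costs $c_t(i,\pi):=\langle U_t+U_t^\pi,\,z(\ell_t(i),Q^\pi)\rangle/(2K\beta)$. Set $c_t^\pi:=\sum_ip_t^\pi(i)c_t(i,\pi)$.
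\STATE Set $U_{t+1}:=U_t+y_t$, $U_{t+1}^\pi:=U_t^\pi+y_t^\pi$ and $w_{t+1}(\pi):=w_t(\pi)\,e^{-\lambda c_t^\pi/\beta}\,\mathbf 1\{|U^\pi_{t+1}|\le K\beta\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\emph{Spectral risk measures.} Here $\Lambda=\sqrt m$. A \emph{ticket} is a pair $(j,\alpha)$ with $j\in[m]$ and an integer $1\le\alpha\le\Lambda$, and its price is $\alpha$. Let $\Omega$ be the collection of all sets of tickets. A set is \emph{cheap} if its total price is at most $\Lambda$. Each $W\in\Omega$ defines thresholds
\begin{equation}\label{eq:QW}
Q(W)_j:=\frac{\beta}{\Lambda\mu_j}\Big(1+\sum_{\alpha:(j,\alpha)\in W}\alpha\Big),\qquad\text{so that}\qquad\Phi(Q(W))=\frac\beta\Lambda\big(m+\price(W)\big).
\end{equation}
Let $P$ be the law of a set that contains each ticket $(j,\alpha)$ independently with probability $2^{-\alpha}$. Define
\begin{gather}
R_t(i,Q):=\frac1\beta\sum_{r<t}\Phi\big(z(\ell_r(i),Q)\big),\qquad F_t(W):=\min\{R_t(i,Q(G)):i\in[N],\ G\subseteq W\text{ cheap}\},\label{eq:F}\\
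\tau_t:=-\ln\E_Pe^{-F_t},\qquad P_t(W):=e^{\tau_t-F_t(W)}P(W).\label{eq:gibbs}
\end{gather}
The procedure quits before the first round with $\tau_t>2\Lambda$.

At the start, it draws two independent \emph{anchors} $W_0^1,W_0^2\sim P$. Lemma \ref{lem:BK} gives a coupling of $W_0\sim P$ and $W\sim P_t$ in which $W\setminus W_0$ is cheap. In round $t$, for $\sigma=1,2$ and with independent randomness, the procedure draws $W_t^\sigma$ from this coupling given $W_0=W_0^\sigma$.

Call a pair $(s,\sigma)$ with $1\le s\le t$ \emph{fresh} at $t$ if $F_t(W_s^\sigma)-F_s(W_s^\sigma)\le1$. For $h\ge0$, let $s_h(t)$ be the first round $s$ with $\lfloor2^h\tau_s\rfloor=\lfloor2^h\tau_t\rfloor$. In round $t$, the procedure uses the following rule:
\begin{equation}\label{eq:rule}
\text{select a fresh pair $(s_h(t),\sigma)$ with $h$ as small as possible, breaking ties by $\sigma$.}
\end{equation}
Each pair $(s,\sigma)$ owns a copy of Hedge with range $\eps$ and costs $\Phi(z(\ell_t(i),Q(W_s^\sigma)))$. Only the selected copy draws $I_t$ and is updated. This procedure works with all of $\Omega$, and we do not claim that it runs in polynomial time.

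\section{Examples and consequences}\label{sec:examples}
We now evaluate the two theorems on concrete classes of risk measures.

\begin{corollary}\label{cor:worst}
The following hold with absolute constants.
\begin{itemize}
\item[(i)] The supremum of $\CR(\rho,N,T)$ over all $T$ and all mixtures $\rho$ of at most $m_0$ AV@Rs is $\Theta(\min\{\log N,\sqrt{m_0}\})$.
\item[(ii)] For large $T$,
\[
c\sqrt{\frac{\log T}{\log\log T}}\le\sup_{\rho,N}\CR(\rho,N,T)\le C\sqrt{\log T\,\log\log T}.
\]
For spectral $\rho$, the lower bound remains valid and the upper bound improves to $C\sqrt{\log T}$.
\end{itemize}
\end{corollary}
\begin{proof}
The upper bounds are Theorem \ref{thm:upper}. For the lower bounds, fix $k\ge2$ and $N\ge2^k$, and put $p_j:=(8k)^{-j}$ for $j\le M=64k^2$. Let $\mu$ be the probability measure with mass $u_j\propto4^{-j}$ at $p_j$. Then $k\sum_jp_j\le1$, and
\[
u_j\le\phi(p_j)\le\phi(kp_j)\le u_j\Big(\frac43+k\sum_{r\ge1}(2k)^{-r}\Big)\le2u_j.
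\]
Thus \eqref{eq:cond} holds with $\Gamma=2$. Suppose that $T\ge2^{20}n^2(8k)^M$. Since $\phi$ is linear on $[0,p_M]$, we have $\eps n^2=n^2\phi(p_M)/(Tp_M)\le\phi(p_M)$. Theorem \ref{thm:lower} now gives $\CR\ge k/128$.

For (i), take $k=\lfloor\min\{n,\sqrt{m_0}/8\}\rfloor$; if this is less than $2$, the bound $\CR\ge1$ suffices. For (ii), take $N=2^k$ with $k$ a sufficiently small multiple of $\sqrt{\log T/\log\log T}$.
\end{proof}

The proportional hazards measure \cite{Wang95} with exponent $\theta\in(0,1)$ has distortion $\phi(p)=p^\theta$. It is spectral, with $\mu(d\xi)=\theta\delta_1(d\xi)+\theta(1-\theta)\xi^{\theta-1}d\xi$, and it has $\eps=T^{-\theta}$.

\begin{corollary}\label{cor:PH}
For the proportional hazards measure, $T\ge2$ and $n\le T^{\theta/4}$,
\[
c\,\min\{\log N,\sqrt{\theta\log T}\}^{1-\theta}\le\CR(\rho,N,T)\le C\min\{\log N,\sqrt{\log T}\}^{1-\theta}.
\]
\end{corollary}
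\begin{proof}
We have $\rho_\Lambda=\Lambda^{-\theta}\rho$ and $\Lambda^\theta\le n$, so Theorem \ref{thm:upper}(ii) gives the upper bound. For the lower bound, let $k:=\lfloor\min\{n,\frac1{16}\sqrt{\theta\log_2T}\}\rfloor$. We may assume $k\ge2$, which forces $\log_2T\ge1024$. The choice $p_j:=2^{-j/\theta}/k$ satisfies \eqref{eq:cond} with $\Gamma=k^\theta$. Since $2^M\le T^{\theta/4}$, we have $Tp_M\ge T^{3/4}/k\ge2^{20}k$ and $k\phi(p_M)\ge T^{-\theta/4}\ge\eps n^2$. Theorem \ref{thm:lower} gives $\CR\ge k^{1-\theta}/64$.
\end{proof}

A standard blocking argument (cf.\ \cite{AK08}) shows that bandit feedback changes only the additive term.

\begin{corollary}\label{cor:bandit}
Suppose that the learner observes only $L_t$, that all levels are at least $b$, and that $T=BT'$ for integers $B\ge N$ and $T'$. With $\Lambda$ as in the applicable part of Theorem \ref{thm:upper}, some learner guarantees
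\[
\E\rho(L)\le C'\Lambda\Big(\OPT+\frac1b\Big(\frac NB+\frac1{\sqrt{T'}}+\frac n{T'}\Big)\Big)
\]
for an absolute constant $C'$.
\end{corollary}
\begin{proof}
Split the rounds into $T'$ blocks of length $B$. In each block, try every expert once, at distinct uniformly random positions drawn in advance. This yields one loss vector $\hat\ell$ per block. Feed these vectors to the learner of Theorem \ref{thm:upper} with horizon $T'$, which has no more scales than horizon $T$. Follow its choice in all other rounds of the block.

Let $\hat L$ be that learner's loss sequence, and let $L'$ result from following its choices in every round. Then $|S_L-S_{L'}|\le N/B$. For each $u$, the difference $S_{\hat L}(u)-S_{L'}(u)$ is an average of $T'$ martingale differences bounded by one. Its expected absolute value is therefore at most $1/\sqrt{T'}$. The same holds for $S_{\hat\ell(i)}(u)-S_{\ell(i)}(u)$, where $i$ is the best expert. By \eqref{eq:avar}, $|\rho(x)-\rho(x')|\le b^{-1}\int_0^1|S_x-S_{x'}|\,du$ for loss sequences of any lengths. Combining these estimates with Theorem \ref{thm:upper} proves the claim.
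\end{proof}

Two gaps remain. For non-spectral risk measures with $m$ scales, our bounds differ by a factor $\sqrt{\log m}$. In Corollary \ref{cor:worst}(ii), they differ by a factor $\log\log T$. We have not optimized the constants.

\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Throughout, the loss sequence is fixed and $\beta\ge\eps n$. In particular, $\eps\le\beta$ and $\eps\ln N\le\beta$. The \emph{risk of a run} is $\rho$ applied to $L$ with all losses outside that run set to zero. Two lemmas treat general risk measures, and three more treat spectral ones.

\begin{lemma}\label{lem:geom}
Let $\lambda:=\sqrt{m\log_2(m+1)}$ and $\mathcal K:=\{v\in\R_+^m:\Phi(v)\le1\}$.
\begin{itemize}
\item[(i)] There are $a\in\mathcal K$ and $\Pi\subset\mathcal K$ with $|\Pi|\le2^\lambda$ such that each $v\in\mathcal K$ satisfies $v\le\lambda a+\pi$ for some $\pi\in\Pi$.
\item[(ii)] There is an inner product $\langle u,v\rangle=\sum_j\omega_ju_jv_j$, with all $\omega_j>0$, whose norm satisfies $|v|\le\Phi(v)\le\sqrt m\,|v|$.
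\end{itemize}
\end{lemma}
\begin{proof}
(i) As in Lozanovskii's factorization \cite{Loz}, let $a$ maximize $\prod_ja_j$ over the compact convex set $\mathcal K$. All $a_j$ are positive, and first-order optimality gives $\sum_jv_j/a_j\le m$ for $v\in\mathcal K$. Round $v$ down to $\pi_j:=\lambda a_j\lfloor v_j/(\lambda a_j)\rfloor$. Then $\pi\le v\le\lambda a+\pi$, and so $\pi\in\mathcal K$. The integers $\lfloor v_j/(\lambda a_j)\rfloor$ sum to at most $m/\lambda$. Hence at most $(m+1)^{m/\lambda}=2^\lambda$ vectors $\pi$ arise.

(ii) By John's theorem \cite{John}, the unit ball of a norm on $\R^m$ contains a unique ellipsoid $\mathcal E$ of maximal volume and is contained in $\sqrt m\,\mathcal E$. The ball of $\Phi$ is invariant under sign changes of coordinates. By uniqueness so is $\mathcal E$, whose quadratic form is therefore diagonal. Take the norm with unit ball $\sqrt m\,\mathcal E$.
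\end{proof}

\begin{lemma}\label{lem:general}
Let $\Lambda$ be as in Theorem \ref{thm:upper}(i). There is a procedure whose run has expected risk at most $214\Lambda\beta$, and which never quits if $\beta\ge\OPT$.
\end{lemma}
\begin{proof}
Suppose first that $\Lambda=n$. We use the folklore random-order strategy. Call an expert alive while its past losses in the run have risk at most $\beta$. Follow the first alive expert in a uniformly random order, and quit when none is alive. List the experts by decreasing lifetime. The $r$-th of them is followed only if it precedes the first $r-1$ in the random order, which has probability $1/r$. Each followed expert contributes risk at most $\beta+\eps$. The expected risk is thus at most $2\beta(1+\ln N)\le4n\beta$.

Now let $\Lambda=\lambda<n$, and use Algorithm \ref{algo}. All its quantities except $\pi_t$ and $I_t$ are deterministic. We will use the following estimate three times. If $0\le e_r\le\zeta$ and $V_t:=\sum_{r<t}e_r$, then
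\begin{equation}\label{eq:quad}
|V_{t+1}|^2\le4\sum_{r\le t}\langle V_r,e_r\rangle+\beta^2.
\end{equation}
Indeed, $|V_{t+1}|^2=2\sum_r\langle V_r,e_r\rangle+\sum_r|e_r|^2$, and $\sum_r|e_r|^2\le\langle\zeta,V_{t+1}\rangle\le\beta|V_{t+1}|\le(\beta^2+|V_{t+1}|^2)/2$.

\emph{Step 1: the mean overshoot is bounded.} Put $\bar c_r:=\sum_\pi P_r(\pi)c_r^\pi$ and $d_r:=1-\bar w_{r+1}/\bar w_r$. We show by induction that $|U_{t+1}|\le K\beta$ for every played round $t$.

Assume $|U_r|\le K\beta$ for $r\le t$. Then all costs of retained patterns up to round $t$ lie in $[0,\eps]$, and $\lambda\eps/\beta\le1$. Therefore $d_r\ge\lambda\bar c_r/(2\beta)$. Since round $t$ is played,
\begin{equation}\label{eq:d}
\sum_{r<t}d_r\le\ln(1/\bar w_t)\le5\lambda.
\end{equation}
Together with $d_t\le1\le\lambda$, this gives $\sum_{r\le t}\bar c_r\le12\beta$. By the definition of the costs,
\begin{equation}\label{eq:cost}
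\sum_{r\le t}\Big(\langle U_r,y_r\rangle+\sum_\pi P_r(\pi)\langle U_r^\pi,y_r^\pi\rangle\Big)\le24K\beta^2.
\end{equation}
All terms are nonnegative, so \eqref{eq:quad} gives $|U_{t+1}|^2\le(96K+1)\beta^2\le K^2\beta^2$.

\emph{Step 2: a sufficient budget prevents quitting.} Let $\rho(\ell(i))\le\beta$, and take $v$ from Lemma \ref{lem:cert}(ii) with $x=\ell(i)$ and $s=1$. By Lemma \ref{lem:geom}, some pattern $\pi$ has $Q^\pi\ge v$. Suppose that round $t$ is played and that $\pi$ is still retained. The vectors $U_r+U_r^\pi$ increase with $r$, so
\[
\sum_{r\le t}c_r(i,\pi)\le\frac{\langle U_t+U_t^\pi,v\rangle}{2K\beta}\le|v|\le\beta.
\]
By \eqref{eq:hedge}, $\sum_{r\le t}c_r^\pi\le4\beta$. By \eqref{eq:quad}, $|U_{t+1}^\pi|^2\le(32K+1)\beta^2\le K^2\beta^2$. Thus $\pi$ is retained again, and $\bar w_{t+1}\ge2^{-\lambda}e^{-4\lambda}\ge e^{-5\lambda}$.

\emph{Step 3: the thresholds.} If $\pi_t\sim P_t$, then $\pi_{t+1}=\pi$ has probability $w_{t+1}(\pi)/\bar w_t+d_tP_{t+1}(\pi)=P_{t+1}(\pi)$. Hence $\pi_t\sim P_t$ in every round, and a new draw follows round $t$ with probability $d_t$. By \eqref{eq:d}, the expected number of draws is at most $1+5\lambda\le6\lambda$. The vector $\max_tQ^{\pi_t}$ is at most $\beta\lambda a$ plus $\beta$ times the sum of the drawn patterns. Therefore $\E\Phi(\max_tQ^{\pi_t})\le7\lambda\beta$.

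\emph{Step 4: the realized overshoot.} Let $Z_t:=z(L_t,Q^{\pi_t})$. Given the patterns, the experts are drawn independently. So $\E\langle Z_r,Z_t\rangle=\E\langle y_r^{\pi_r},y_t^{\pi_t}\rangle$ for $r<t$. We split this expectation according to whether a draw occurs in rounds $r+1,\dots,t$.

If none occurs, then $\pi_r=\pi_t$. This event contributes at most $\sum_\pi P_t(\pi)\langle y_r^\pi,y_t^\pi\rangle$. Otherwise, condition on $\pi_r$ and on the round $r'$ of the first such draw. Then $\pi_{r'}\sim P_{r'}$, and the computation in Step 3 shows that $\pi_t\sim P_t$ conditionally. This event contributes at most $\langle y_r,y_t\rangle$.

The sum of these two bounds over all $r<t$ is the left side of \eqref{eq:cost}, taken at the last round of the run. Applying \eqref{eq:quad} pathwise gives $\E|\sum_tZ_t|^2\le K^2\beta^2$, and hence $\E\Phi(\sum_tZ_t)\le K\sqrt m\,\beta$. By Lemma \ref{lem:cert}(i), the expected risk is at most $2(7\lambda+100\sqrt m)\beta\le214\lambda\beta$.
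\end{proof}

The next lemma uses two classical facts.
\begin{itemize}
\item The BK inequality \cite{BK85}. Let $P$ be a product measure on the subsets of a finite set, and let $\cA,\cA'$ be collections closed under taking supersets. The probability that the random set contains disjoint members of $\cA$ and $\cA'$ is at most $P(\cA)P(\cA')$.
\item The finite form of Strassen's theorem \cite{Strassen}. Two laws $\nu,\nu'$ on finite sets have a coupling supported on a given relation if and only if $\nu(\cB)\le\nu'(\cB')$ for every $\cB$, where $\cB'$ is the set of points related to some point of $\cB$.
\end{itemize}

\begin{lemma}\label{lem:BK}
For $P$ and $P_t$ as in \eqref{eq:F}--\eqref{eq:gibbs}, there is a coupling of $W_0\sim P$ and $W\sim P_t$ in which $W\setminus W_0$ is always cheap.
\end{lemma}
\begin{proof}
Fix $\cB\subseteq\Omega$, and let $\cB':=\{W_0:W\setminus W_0\text{ is cheap for some }W\in\cB\}$. For $u\in(0,1)$, let $\cA_u:=\{W:e^{-F_t(W)}>u\}$. Both collections are closed under supersets.

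Let $W\in\cA_u\cap\cB$, and let $G\subseteq W$ be a cheap set attaining $F_t(W)$. Then $G\in\cA_u$. Also $W\setminus G\in\cB'$, because $W\setminus(W\setminus G)=G$. The BK inequality gives $P(\cA_u\cap\cB)\le P(\cA_u)P(\cB')$. Integrating over $u$ and multiplying by $e^{\tau_t}$ yields $P_t(\cB)\le P(\cB')$. Strassen's theorem provides the coupling.
\end{proof}

Sets drawn from a common anchor can be strongly dependent over time. Using two independent anchors overcomes this dependence.

\begin{lemma}\label{lem:select}
Let $P$ have full support on a finite set $\Omega$. Let $0=F_1\le F_2\le\cdots$ be a finite sequence of deterministic real functions on $\Omega$, and define $\tau_t,P_t$ by \eqref{eq:gibbs}. Suppose that $\tau_t\le\bar\tau$ for all $t$. Let the sequences $(W_t^1)_t$ and $(W_t^2)_t$ be independent of each other, with $W_t^\sigma\sim P_t$. Then rule \eqref{eq:rule} is well defined, and the number $D$ of distinct selected pairs satisfies $\E D\le34(\bar\tau+1)$.
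\end{lemma}
\begin{proof}
For large $h$, the round $s=s_h(t)$ has $\tau_s=\tau_t$. Full support then forces $F_s=F_t$, so a fresh pair exists.

A \emph{block of order $h$} is a maximal interval of rounds on which $\lfloor2^h\tau_t\rfloor$ is constant. There are at most $2^h(\bar\tau+1)$ of them, and each splits into at most two blocks of order $h+1$. If a block of order $h$ has first round $s$ and last round $s'$, then
\[
\E\big[1-e^{-(F_{s'}-F_s)(W_s^\sigma)}\big]=1-e^{\tau_s-\tau_{s'}}\le2^{-h}.
\]
By Markov's inequality, $(s,\sigma)$ fails to be fresh at $s'$ with probability at most $2^{-h}/(1-e^{-1})\le2^{1-h}$. Call the block \emph{bad} if this happens for both values of $\sigma$. By independence, it is bad with probability at most $4^{1-h}$.

Order zero provides at most $2(\bar\tau+1)$ pairs. A pair that is no longer fresh never becomes fresh again. So the rule selects at order $h+1$ only inside a bad block of order $h$, and each such block accounts for at most four pairs. Therefore
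\[
\E D\le(\bar\tau+1)\Big(2+\sum_{h\ge0}4\cdot2^h\cdot4^{1-h}\Big)=34(\bar\tau+1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:spectral}
Let $\rho$ be spectral, and let $\Lambda$ be as in Theorem \ref{thm:upper}(ii). There is a procedure whose run has expected risk at most $1438\Lambda\beta$, and which never quits if $\beta\ge\min_i\rho_\Lambda(\ell(i))$.
\end{lemma}
\begin{proof}
If $\rho_\Lambda(\ell(i^*))\le\beta$, then Lemma \ref{lem:cert}(ii) and the additivity of $\Phi$ provide a vector $v\ge0$ with
\begin{equation}\label{eq:good}
\Phi(v)\le\beta\qquad\text{and}\qquad R_t(i^*,Q)\le\Lambda\quad\text{for all $t$ and all }Q\ge v.
\end{equation}

Suppose first that $\Lambda=\sqrt m<n$, and use the ticket procedure of Section \ref{sec:impl}. Given \eqref{eq:good}, put $\alpha_j:=\lfloor\Lambda\mu_jv_j/\beta\rfloor$ and $G^*:=\{(j,\alpha_j):\alpha_j\ge1\}$. This set is cheap, and $Q(G^*)\ge v$. Hence $F_t(W)\le\Lambda$ whenever $W\supseteq G^*$, an event of $P$-probability at least $2^{-\Lambda}$. So $\tau_t\le2\Lambda$, and the procedure never quits.

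We next bound the risk for an arbitrary budget. All played rounds have $\tau_t\le2\Lambda$, so Lemma \ref{lem:select} gives $\E D\le102\Lambda$. By Lemma \ref{lem:BK}, the union of the selected sets has price at most $\price(W_0^1)+\price(W_0^2)+D\Lambda$. Each anchor has expected price at most $m\sum_{\alpha\ge1}\alpha2^{-\alpha}=2m$. Let $Q_t$ be the thresholds of the set selected in round $t$. By \eqref{eq:QW},
\[
\E\Phi\big(\max_tQ_t\big)\le\frac\beta\Lambda(5m+\Lambda\,\E D)\le107\Lambda\beta.
\]
Now condition on all the sets $W_t^\sigma$, which determine the selections. Take a pair $(s,\sigma)$ that is selected for the last time in round $s'$, and write $W:=W_s^\sigma$. Let $(i,G)$ attain $F_{s'}(W)$. Freshness gives
\begin{equation}\label{eq:fresh}
R_{s'}(i,Q(G))-R_s(i,Q(G))\le F_{s'}(W)-F_s(W)\le1.
\end{equation}
Since $Q(W)\ge Q(G)$, expert $i$ has total cost at most $\beta+\eps\le2\beta$ in this pair's copy of Hedge. By \eqref{eq:hedge}, the expected cost of that copy is at most $6\beta$. Additivity of $\Phi$ gives $\E\Phi(\sum_tz(L_t,Q_t))\le6\beta\,\E D\le612\Lambda\beta$. By Lemma \ref{lem:cert}(i), the expected risk is at most $1438\Lambda\beta$.

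Suppose finally that $\Lambda=n$. Let $\Omega:=[N]$, let $P$ be uniform, and put $F_t(i):=\min\{R_t(i,Q):Q\ge0,\ \Phi(Q)\le\beta\}$. Draw all $W_t^\sigma\sim P_t$ independently and follow the expert selected by \eqref{eq:rule}. Quit before the first round with $\tau_t>2\Lambda$. Under \eqref{eq:good}, we have $\tau_t\le\Lambda+\ln N\le2\Lambda$, so the procedure never quits.

To bound the risk, assign to each selected pair a vector $Q$ attaining $F_{s'}$ for its expert at its last selection $s'$. Then $\Phi(Q)\le\beta$. As in \eqref{eq:fresh}, the total overshoot of that pair has norm at most $2\beta$. Lemma \ref{lem:cert}(i) bounds the expected risk by $6\beta\,\E D\le612\Lambda\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\beta^*:=\OPT$ in part (i) and $\beta^*:=\min_i\rho_\Lambda(\ell(i))$ in part (ii). Run the procedure of Lemma \ref{lem:general} or Lemma \ref{lem:spectral} with budgets $\eps n,2\eps n,4\eps n,\dots$. Each run plays at least one round, and its starting time depends only on the losses. No run with $\beta\ge\beta^*$ quits. The budgets used therefore sum to at most $4\max\{\beta^*,\eps n\}$. By subadditivity, $\rho(L)$ is at most the sum of the risks of the runs. Both claims follow with $C=4\cdot1438$.
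\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Each expert will suffer losses of at most $k$ out of $M$ possible sizes. We eliminate experts at random, which forces the learner to follow about $k$ of them. The next lemma, a standard random construction of an expander, ensures that the learner then meets about $k^2$ sizes.

\begin{lemma}\label{lem:expander}
There are sets $J_1,\dots,J_{2^k}\subseteq[M]$ of size at most $k$ such that every $y\in[0,1]^{2^k}$ with $\sum_iy_i\le k$ satisfies
\begin{equation}\label{eq:expand}
\sum_{j=1}^M\min\Big\{\sum_{i:j\in J_i}y_i,\,1\Big\}\ge\frac k2\sum_iy_i.
\end{equation}
\end{lemma}
\begin{proof}
Form each $J_i$ from $k$ independent uniform draws. Fix $s\le k$ of the sets and expose their $sk$ draws in turn. Each draw repeats an earlier value with conditional probability at most $sk/M\le1/64$. If the union has fewer than $sk/2$ elements, then more than $sk/2$ draws are repeats. This has probability at most $2^{sk}64^{-sk/2}=4^{-sk}$. There are at most $2^{sk}$ choices of $s$ sets, and $\sum_{s\ge1}2^{-sk}<1$. So some outcome satisfies \eqref{eq:expand} for all $0/1$ vectors with at most $k$ ones.

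These vectors are the vertices of the polytope in the statement. The left side of \eqref{eq:expand} is concave and the right side is linear, so the inequality extends to the whole polytope.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\eta:=\phi(p_M)$, $h_0:=0$ and $h_j:=\eta/\phi(p_j)$. Then $2h_{j-1}\le h_j\le1$ for $j\in[M]$.

\emph{The random losses.} Use $k$ phases of $T_0:=\lfloor T/k\rfloor$ rounds each, and set all losses to zero afterwards. Since $T\ge k$, we have $kT_0\ge T/2$. Let $\cI_1:=[2^k]$, and let $\cI_{r+1}$ be a uniformly random half of $\cI_r$ for $r\le k$. Independently in each round $t\le kT_0$, draw $X_t=j$ with probability $kp_j$, and $X_t=0$ with the remaining probability. In phase $r$, set
\[
\ell_t(i):=h_{X_t}\mathbf 1\{X_t\in J_i\}\quad\text{for }i\in\cI_r,\qquad\ell_t(i):=1\quad\text{for }i\notin\cI_r.
\]

\emph{The best expert.} Let $i^*$ be the only member of $\cI_{k+1}$. It is independent of $(X_t)_t$. Subadditivity, \eqref{eq:spectral}, Jensen's inequality and \eqref{eq:cond} give
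\begin{equation}\label{eq:opt}
\E\,\OPT\le\E\sum_{j\in J_{i^*}}h_j\,\phi\Big(\frac{\#\{t:X_t=j\}}T\Big)\le k\max_jh_j\phi(kp_j)\le k\Gamma\eta.
\end{equation}

\emph{The learner.} Whenever the learner picks an expert outside $\cI_r$ in phase $r$, replace it by the smallest member of $\cI_r$. This can only decrease the losses, so we may assume $I_t\in\cI_r$.

Let $\nu_j$ count the rounds with $X_t=j\in J_{I_t}$. For $h_{j-1}\le u<h_j$, we have $S_L(u)\ge\nu_j/T$. Concavity and monotonicity give $\phi(\nu_j/T)\ge\phi(p_j)\min\{\nu_j/(Tp_j),1\}$. Therefore
\begin{equation}\label{eq:learner}
\rho(L)\ge\sum_j(h_j-h_{j-1})\,\phi(\nu_j/T)\ge\frac\eta2\sum_j\min\Big\{\frac{\nu_j}{Tp_j},1\Big\}.
\end{equation}
Put $x_j:=\frac kT\#\{t\le kT_0:j\in J_{I_t}\}$. The signal $X_t$ is independent of $I_t$ and of the past. Hence $\nu_j-Tp_jx_j$ is a sum of martingale differences, with variance at most $kTp_j$. It follows that
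\begin{equation}\label{eq:mart}
\sum_j\E\Big|\frac{\nu_j}{Tp_j}-x_j\Big|\le M\sqrt{\frac k{Tp_M}}\le\frac{k^2}{16}.
\end{equation}

For $i\in\cI_r\setminus\cI_{r+1}$, let $y_i$ be $k/T$ times the number of rounds of phase $r$ in which $i$ is played. Set $y_{i^*}:=0$. Then $y_i\in[0,1]$, $\sum_iy_i\le k$ and $x_j\ge\sum_{i:j\in J_i}y_i$. Given all play through phase $r$, each member of $\cI_r$ is removed with probability $1/2$. So
\[
\E\sum_iy_i=\frac kT\cdot\frac{kT_0}2\ge\frac k4.
\]
Lemma \ref{lem:expander} yields $\E\sum_j\min\{x_j,1\}\ge k^2/8$. Together with \eqref{eq:learner} and \eqref{eq:mart}, this gives $\E\rho(L)\ge k^2\eta/32$.

By \eqref{eq:opt} and $\Gamma\ge1$,
\[
\E\Big[\rho(L)-\frac k{64\Gamma}(\OPT+k\eta)\Big]\ge k^2\eta\Big(\frac1{32}-\frac1{64}-\frac1{64}\Big)=0.
\]
The losses were generated independently of the learner's randomness. Some realization of them therefore satisfies the asserted inequality.
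\end{proof}

\end{document}
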